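# Gegenbauer wave expansions of multivariate random fields on spheres: Exact orders of $L^q$ and uniform approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multivariate random field on $\mathbb S^d$, $d\ge2$, with a prescribed isotropic covariance can be simulated by adding one Gegenbauer wave of each degree, with independent amplitudes and independent uniform poles. Alegría, Bissiri, Cleanthous, Porcu and White (2021) bounded the truncation error of this series from above in $L^p(\Omega,L^2)$, for algebraically decaying spectra. We determine the error, up to constant factors, in $L^p(\Omega,L^q)$ for all $0<p<\infty$ and $1\le q\le\infty$, for every spectrum and every truncation order. The formula is deterministic under a two-sided tail condition that covers bounded and Gaussian amplitudes. For general amplitudes it holds conditionally on their values. It yields a necessary and sufficient condition for uniform convergence, which involves a new functional measuring how the peaks of the waves pile up across scales. Under the tail condition and algebraic decay we also find the exact almost sure rate. For $d\ge3$ the rate deteriorates beyond $q=2(d-1)/(d-2)$.

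**Keywords and phrases:** Gegenbauer waves, matrix-valued covariance function, multivariate random field, random series, sphere, uniform approximation.

## 1. Introduction

This paper concerns the accuracy with which a vector-valued isotropic random field on the sphere $\mathbb S^d$ is approximated by a finite sum of random waves. Ma (2016) showed that matrix-valued isotropic covariances can be realized by series of Gegenbauer polynomials centred at a random pole. Alegría et al. (2021) gave each degree its own pole and proposed to simulate the field $Z$ through its truncation $Z^R$ at degree $R$. Their approximation theorem (Theorem 9 there) assumes that the traces of the Schoenberg matrices are $O(n^{-1-\varepsilon})$. It bounds the error by a multiple of $R^{-\varepsilon/2}$ in $L^p(\Omega,L^2)$, and almost surely by $R^{-\gamma}$ in $L^2$ for each $\gamma<\varepsilon/2$.

The spatial $L^2$ norm does not detect the tall, narrow peak that each wave has at its pole. It therefore gives no control of the maximum of the simulated field, or even of its boundedness. Moreover, the Bayesian priors built in the same article have full support, so that irregular spectra are also of interest.

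Truncation bounds for Gaussian Karhunen–Loève expansions are given by Lang and Schwab (2015) and Cleanthous et al. (2020); see Alegría, Cleanthous and Georgiadis (2026) for products of spheres. Uniform convergence of random Fourier series was studied by Salem and Zygmund (1954) and Marcus and Pisier (1981), and Imekraz (2022) characterized continuity for Gaussian series of eigenfunctions on compact manifolds. The field considered here is not Gaussian, and it behaves differently. Closer to our setting, Ayache and Tzvetkov (2008) studied $L^q$ integrability, $q<\infty$, for Gaussian series of radial or zonal eigenfunctions with a common centre. Waves with random poles also underlie the turning arcs method (Alegría, Emery and Lantuéjoul, 2020) and the sparse fields of Greco and Marinucci (2026). To our knowledge, the order of the uniform error and the condition for uniform convergence have not been determined for the series of Alegría et al. (2021).

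For $d\ge2$, and for amplitudes satisfying the tail conditions **T.1–T.2** below, our contributions are the following.

1. We give a two-sided estimate of the error in $L^p(\Omega,L^q)$, for all $0<p<\infty$ and $1\le q\le\infty$, with no decay rate or monotonicity imposed on the spectrum. A conditional version holds without **T.1–T.2**.
2. We characterize convergence in $L^q$, including uniform convergence. When the criterion fails, the field is almost surely outside $L^q$.
3. For algebraically decaying spectra we obtain the exact rates, both in moments and almost surely.
4. For $d\ge3$ we locate the boundary of uniform convergence. The series can be unbounded although its terms tend to zero uniformly.

The case $q<\infty$ of the first result follows from classical moment inequalities. The main work is the case $q=\infty$. There we adapt two classical devices, random Riesz products and nested random balls (see Kahane, 1985). Related arguments for random pulses and wavelet series appear in Saes and Seuret (2020) and Esser, Jaffard and Vedel (2023).

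Section 2 collects the background. Section 3 contains contributions 1 and 2, and Section 4 contains contributions 3 and 4, with illustrations. Section 5 concludes. All proofs are in the Appendix.

## 2. Background

### 2.1. Notation

Throughout, $d\ge2$, $\lambda=(d-1)/2$, and $\mu$ is the uniform probability measure on $\mathbb S^d$. We write $\theta$ for the geodesic distance and $\vartheta=\min(\theta,\pi-\theta)$. The latter also satisfies the triangle inequality. Balls of radius $r\le\pi/2$, for either $\theta$ or $\vartheta$, have measure of order $r^d$.

For $f:\mathbb S^d\to\mathbb R^k$, let $\|f\|_q$ be the $L^q(\mu)$ norm of its Euclidean length $|f|$. For random $f$, let
$$\|f\|_{p,q}=(\mathbb E\|f\|_q^p)^{1/p}.$$
The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Constants may depend on $d,k,p,q$ and on the parameters $\beta,K$ of **T.1–T.2**. In Section 4 they may also depend on the parameters and constants in the stated decay assumptions. They never depend on $R$, or in any other way on the spectrum.

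Let $c_n=C_n^\lambda/C_n^\lambda(1)$ be the normalized Gegenbauer polynomial. Let $N_n$ be the dimension of the space of spherical harmonics of degree $n$, so that $N_n\asymp n^{d-1}$ for $n\ge1$. Put $\varphi_n=\sqrt{N_n}\,c_n$. Then (Dai and Xu, 2013, Chapter 1; Szegő, 1975, Section 7.33)
$$\int\varphi_n(x'u)\varphi_m(y'u)\,d\mu(u)=\delta_{nm}\,c_n(x'y),\tag{1}$$
$$|c_n(x'y)|\le\min\{1,\ C_0(n\vartheta(x,y))^{-\lambda}\},\qquad n\ge1.\tag{2}$$
By Bernstein's inequality on great circles, a real polynomial $f$ of degree at most $n$ is Lipschitz for $\theta$ with constant $n\|f\|_\infty$.

Let $\nu_{n,q}$ be the $L^q$ norm of $x\mapsto\varphi_n(x'u)$, and let $q_c=2d/(d-1)$. Integrating (2), and using $c_n(\cos\theta)\ge1/2$ for $\theta\le1/(2n)$, we get for $n\ge1$
$$\nu_{n,q}\lesssim1\ \ (q<q_c),\qquad \nu_{n,q_c}\lesssim\log(1+n),\qquad \nu_{n,q}\asymp n^{\lambda-d/q}\ \ (q>q_c).\tag{3}$$

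### 2.2. Wave expansions of multivariate random fields

A continuous isotropic $k\times k$ covariance function has the form $\sum_{n\ge0}\mathbf B_nc_n(\cos\theta)$, with positive semi-definite Schoenberg matrices $\mathbf B_n$ of summable trace. In our normalization, expansion (21) of Alegría et al. (2021) and its truncation are
$$Z(x)=\sum_{n=0}^\infty w_n\varphi_n(x'U_n),\qquad Z^R(x)=\sum_{n=0}^Rw_n\varphi_n(x'U_n),\tag{4}$$
where $w_n=\mathbf B_n^{1/2}\xi_n$. The $\xi_n$ are centred with identity covariance, the poles $U_n$ have law $\mu$, and all these vectors are independent.

We shall use only that the amplitudes $w_n\in\mathbb R^k$ and the uniform poles are independent, with $\sum\mathbb E|w_n|^2<\infty$. By (1),
$$\|Z-Z^R\|_2^2=\sum_{n>R}|w_n|^2.$$
Hence (4) converges almost surely in $L^2$. The same identity shows that bounds on moments of order $p>2$ require an assumption on the amplitudes.

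We suppose that there are numbers $\beta\ge0$, $K\ge1$ and $a_n\ge0$ such that, for all $n\ge1$ and $u\ge1$:

- **T.1** $\ \mathbb P(|w_n|>Ka_nu^\beta)\le e^{-u}$;
- **T.2** $\ \mathbb P(|w_n|\ge a_nu^\beta/K)\ge e^{-u}/K$.

These conditions give, uniformly in $p\ge1$,
$$a_n\lesssim\mathbb E|w_n|,\qquad(\mathbb E|w_n|^p)^{1/p}\lesssim p^\beta a_n.\tag{5}$$
Whatever the matrices $\mathbf B_n$, they hold with $a_n^2=\operatorname{trace}\mathbf B_n$ in the two usual cases.

- If the $\xi_n$ are uniformly bounded, take $\beta=0$. Use $|w_n|\le a_n|\xi_n|$ and the Paley–Zygmund inequality.
- If the $\xi_n$ are Gaussian, take $\beta=1/2$. Use the same upper bound, and the fact that some coordinate of $w_n$ has variance at least $a_n^2/k$.

## 3. Approximations in mixed Lebesgue spaces

Let $a=(a_n)_{n\ge1}$. For finite $q$, define
$$F_q(a)=\begin{cases}\big(\sum_na_n^2\big)^{1/2},&1\le q\le2,\\[2pt]\big(\sum_na_n^2\big)^{1/2}+\big(\sum_na_n^q\nu_{n,q}^q\big)^{1/q},&2<q<\infty.\end{cases}$$
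For Gaussian series, finiteness of the last sum occurs as a necessary condition in Ayache and Tzvetkov (2008, Theorem 3).

The uniform norm needs two functionals. The first is of Salem–Zygmund type. Put $M_l=2^{2^l-1}$ and $I_l=\{n:M_l\le n<M_{l+1}\}$ for $l\ge0$, and set
$$G(a)=\sum_{l\ge0}2^{l/2}\sigma_l,\qquad\sigma_l^2=\sum_{n\in I_l}a_n^2.$$

The second depends on the *heights* $h_n=\sqrt{N_n}\,a_n$ of the peaks. A *chain* is a finite sequence $J_1,\dots,J_r$ of finite nonempty sets of positive integers such that
$$\#J_{i+1}>(\max J_i)^2,\qquad1\le i<r.$$
Every subsequence of a chain is a chain. Define
$$v(J)=\log^\beta(1+\#J)\,\min_{n\in J}h_n,\qquad\Gamma_\beta(a)=\sup_{\text{chains}}\ \sum_iv(J_i),$$
and finally
$$F_\infty(a)=G(a)+\Gamma_\beta(a).$$
The idea is that, when $J_{i+1}$ is large compared with the degrees in $J_i$, some pole indexed by $J_{i+1}$ is likely to fall on a given peak from $J_i$. The heights then add up.

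Write $a^R=(a_n\mathbf 1_{n>R})_{n\ge1}$. Our main result is the following.

**Theorem 1.** *Let $d\ge2$ and $1\le q\le\infty$, and assume **T.1–T.2**.*

1. *For every $0<p<\infty$ and every integer $R\ge0$,*
$$\|Z-Z^R\|_{p,q}\asymp F_q(a^R),\tag{6}$$
*the two sides being finite or infinite together.*
2. *If $F_q(a)<\infty$, then $F_q(a^R)\to0$, and $Z^R\to Z$ in $L^q$ almost surely. For $q=\infty$ the convergence is uniform and $Z$ has continuous paths.*
3. *If $F_q(a)=\infty$, then $\|Z\|_q=\infty$ almost surely. The same holds for any finite sum of independent copies of $Z$.*

A deterministic sequence $(w_n)$ satisfies **T.1–T.2** with $\beta=0$, $K=1$ and $a_n=|w_n|$. Conditioning on the amplitudes therefore removes the tail assumption.

**Corollary 2.** *Let $Z$ be any series (4), with $d\ge2$. Put $\eta=(|w_n|)_{n\ge1}$, and define $F_\infty$ with $\beta=0$. For $0<p<\infty$, $1\le q\le\infty$ and $R\ge0$,*
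$$\|Z-Z^R\|_{p,q}\asymp\big(\mathbb E\,F_q(\eta^R)^p\big)^{1/p}.$$
*Moreover, $Z^R\to Z$ in $L^q$ almost surely if and only if $F_q(\eta)<\infty$ almost surely.*

**Remark 3.** For $d\ge3$ we have $\sigma_l^2\lesssim M_l^{-1}\sup_nh_n^2$. Thus $G\lesssim\Gamma_\beta$, and the uniform error is governed by chains alone. For $d=2$ both functionals are needed. The term $\Gamma_\beta$ dominates for a single wave of high degree, while $G$ dominates in Theorem 4 below when $\beta<1/2$.

## 4. Rates and thresholds

### 4.1. Algebraic decay

When $a_n^2=\operatorname{trace}\mathbf B_n$, the hypothesis of Alegría et al. (2021, Theorem 9) reads $a_n^2\lesssim n^{-1-\varepsilon}$ with $\varepsilon>0$. Set
$$s_q=\max\Big\{0,\ \frac{d-2}2-\frac{d-1}q\Big\},\qquad e_q(R)=R^{\,s_q-\varepsilon/2}(\log R)^\gamma,$$
where
$$\gamma=\begin{cases}0,&q<\infty,\\ \max(\beta,1/2),&q=\infty,\ d=2,\\ \beta,&q=\infty,\ d\ge3.\end{cases}$$

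**Theorem 4.** *Let $d\ge2$, $1\le q\le\infty$, $0<p<\infty$ and $\varepsilon>0$, and assume **T.1–T.2**.*

1. *If $a_n^2\lesssim n^{-1-\varepsilon}$ and $\varepsilon>2s_q$, then $\|Z-Z^R\|_{p,q}\lesssim e_q(R)$ for $R\ge2$, and $\|Z-Z^R\|_q=O(e_q(R))$ almost surely.*
2. *If $a_n^2\asymp n^{-1-\varepsilon}$ and $\varepsilon>2s_q$, then $\|Z-Z^R\|_{p,q}\asymp e_q(R)$ for $R\ge2$. Furthermore, $\limsup_R\|Z-Z^R\|_q/e_q(R)$ is almost surely equal to a constant in $(0,\infty)$.*
3. *If $a_n^2\asymp n^{-1-\varepsilon}$ and $\varepsilon\le2s_q$, then $\|Z\|_q=\infty$ almost surely.*

Thus the rate $R^{-\varepsilon/2}$, known for $q=2$, extends to every finite $q$ on $\mathbb S^2$. For $d\ge3$ it extends exactly to $q\le2(d-1)/(d-2)$. In these ranges it also holds almost surely, with no loss in the exponent.

### 4.2. The boundary of uniform convergence

**Proposition 5.** *Assume **T.1–T.2**, and let $(h_n)$ be comparable to a nonincreasing sequence. Then $\Gamma_\beta(a)\asymp\sum_l2^{l\beta}h_{M_l}$. Consequently, for $d\ge3$, the series (4) converges uniformly almost surely if and only if*
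$$\sum_{n\ge2}\frac{h_n(\log n)^{\beta-1}}n<\infty.$$

### 4.3. Illustrations

- **Iterated logarithms.** Let $d\ge3$ and $\operatorname{trace}\mathbf B_n\asymp n^{1-d}(\log\log n)^{-2\tau}$ for large $n$, with uniformly bounded $\xi_n$. The waves tend to zero uniformly for every $\tau>0$. Yet the field is continuous for $\tau>1$ and unbounded for $\tau\le1$. With Gaussian $\xi_n$, the threshold is again $\tau=1$ if the trace carries the extra factor $1/\log n$.

- **The $\mathcal F$ family.** The coefficients in Scenario F1 of Alegría et al. (2021) satisfy $\operatorname{trace}\mathbf B_n\asymp n^{-3}$, so the $L^2$ error has order $R^{-1}$ in every dimension. With Gaussian $\xi_n$, the uniform error has order $R^{-1}\sqrt{\log R}$ on $\mathbb S^2$ and $R^{-1/2}\sqrt{\log R}$ on $\mathbb S^3$. For $d\ge4$ the field is unbounded, and averaging finitely many copies does not change this. The Gaussian field with the same covariance is Hölder continuous (Lang and Schwab, 2015).

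- **Simulation from a prior.** In Section 5 of Alegría et al. (2021), $d=2$ and the Cholesky factors $\mathbb D_n$ of $\mathbf B_n$ have independent exponential and Gaussian entries of scale $1/(n+1)$. Take $w_n=\mathbb D_n\xi_n$ with Gaussian $\xi_n$. Then $|w_n|\le\|\mathbb D_n\|_F|\xi_n|$, and the first coordinate of $w_n$ is a product of an exponential and a Gaussian variable. Hence **T.1–T.2** hold with $\beta=3/2$ and $a_n=1/(n+1)$. The uniform error, averaged over the prior, has order $R^{-1/2}(\log R)^{3/2}$.

## 5. Conclusion

We have determined the order of the truncation error of (4) in every mixed Lebesgue norm with a finite stochastic exponent. On $\mathbb S^2$, with algebraic spectra and bounded or Gaussian amplitudes, passing from $L^2$ to the uniform norm costs a factor $\sqrt{\log R}$. In higher dimensions it costs a power of $R$, or convergence is lost.

The constants have not been optimized, and the proofs use the independence of the poles. Extensions to other compact two-point homogeneous spaces remain to be studied.

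## Appendix A: Proofs

### A.1. Tools and reductions

For a random element $X$ of a separable Banach space, write $[X]_p=(\mathbb E\|X\|^p)^{1/p}$. Let $X_n$ be finitely many independent centred elements, with sum $S$ and $X^*=\max_n\|X_n\|$. Let $\zeta_n$ be independent random signs, independent of everything else. We use the following facts for $p\ge1$.

**(a)** $\frac12[\sum\zeta_nX_n]_p\le[S]_p\le2[\sum\zeta_nX_n]_p$. For fixed vectors $x_n$, the quantity $[\sum\zeta_nt_nx_n]_p$ is nondecreasing in each $|t_n|$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.4).

**(b)** $[S]_p\le C_p([S]_1+[X^*]_p)$ (Ledoux and Talagrand, 1991, Theorem 6.20).

**(c)** $[S]_p\le C([S]_1+\sqrt p\,\sigma_*+p[X^*]_p)$ with $C$ absolute. Here $\sigma_*^2=\sup_f\sum\mathbb Ef(X_n)^2$, the supremum being over the dual unit ball (Giné, Latała and Zinn, 2000, Proposition 3.1).

**(d)** For real $X_n$ and $p\ge2$, $[S]_p\asymp(\sum\mathbb EX_n^2)^{1/2}+(\sum\mathbb E|X_n|^p)^{1/p}$ (Rosenthal, 1970).

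**(e)** Suppose that each of $S_1,\dots,S_m$ is a sum of independent centred real variables bounded by $b$, and has variance at most $\sigma^2$. Then $\mathbb E\max_i|S_i|\lesssim\sigma\sqrt{\log(1+m)}+b\log(1+m)$ (van der Vaart and Wellner, 1996, Lemmas 2.2.9 and 2.2.10).

We set $w_0=0$, since the constant term plays no role. The waves $X_n(x)=w_n\varphi_n(x'U_n)$ are then centred. Theorem 1 will be deduced from its version for finite sums.

**Lemma 6.** *Under **T.1–T.2**, if only finitely many $a_n$ are nonzero, then $\|Z\|_{p,q}\asymp F_q(a)$ for $0<p<\infty$ and $1\le q\le\infty$.*

Put $\eta_n=|w_n|$ and
$$Y(x)=\sum_n\zeta_n\eta_n\varphi_n(x'U_n).$$
Apply (a) to each coordinate, conditionally on the amplitudes and poles, using $|w_{n,i}|\le\eta_n\le\sum_i|w_{n,i}|$. This gives
$$(2k)^{-1}\|Y\|_{p,q}\le\|Z\|_{p,q}\le2k\|Y\|_{p,q},\qquad p\ge1.\tag{7}$$
By Hölder's inequality, upper bounds for all large $p$, together with a lower bound for one $p$, imply both bounds for all $p>0$. It suffices to prove such bounds for $Y$.

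For $q=\infty$ we separate each wave from its peak. Let $r_n=n^{-3/4}$, and let $\psi_n$ be $\varphi_n$ clipped to the interval $[-\tau_n,\tau_n]$, where $\tau_n=C_0\sqrt{N_n}\,n^{-\lambda/4}$. Then $x\mapsto\psi_n(x'u)$ has Lipschitz constant at most $n\sqrt{N_n}$. By (2) and $\lambda\ge1/2$,
$$|\psi_n|\le C_0\sqrt{N_n}\,n^{-1/8},\qquad|(\varphi_n-\psi_n)(x'u)|\le|\varphi_n(x'u)|\,\mathbf 1\{\vartheta(x,u)\le r_n\}.\tag{8}$$
Since $\varphi_n^2\lesssim\vartheta^{1-d}$ and $d\ge2$, we also have
$$\int(\varphi_n-\psi_n)^2(x'u)\,d\mu(u)\lesssim n^{-3/4},\qquad\mu\{u:\vartheta(x,u)\le2r_n\}\lesssim n^{-3/2}.\tag{9}$$
Finally, write $H=\max_nh_n$, which we may assume positive. Singleton chains show that $H\lesssim\Gamma_\beta(a)$.

### A.2. Proof of Lemma 6 for $q<\infty$

Let $q\ge2$. Applying (d) and (5) to $Y(x)$, whose law does not depend on $x$, gives $\|Y\|_{q,q}\asymp F_q(a)$. For $p\ge q$,
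$$\mathbb E\max_n(\eta_n\nu_{n,q})^p\lesssim\sum_n(a_n\nu_{n,q})^p\le F_q(a)^p,$$
and (b) yields the upper bound.

For $q<2$ the upper bound follows from the case $q=2$. Choose $q_1\in(2,q_c)$. By (3), $[Y(x)]_{q_1}\lesssim F_2(a)\lesssim[Y(x)]_2$. Hölder's inequality then gives $\|Y\|_{1,q}\ge\mathbb E|Y(x)|\gtrsim F_2(a)$. $\square$

### A.3. Proof of Lemma 6 for $q=\infty$: the upper bound

Only degrees with $h_n>0$ are considered in this subsection. Say that $n$ has *level* $j\ge0$ if $2^{-j-1}H<h_n\le2^{-j}H$. Let $J(n)$ be the set of degrees $m\le n$ with the same level as $n$. Put
$$\rho(n)=\#J(n)\le n,\qquad g_n=h_n\log^\beta(1+\rho(n))\le2v(J(n)).$$
A degree is determined by its level and by $\rho(n)$. Hence
$$\sum_nh_n^p\rho(n)^{-3/2}\lesssim H^p,\qquad p\ge1.\tag{10}$$

*Step 1: large amplitudes.* Let $L_n=K(2\log(1+\rho(n)))^\beta$ and $\bar\eta_n=\eta_n\mathbf 1\{\eta_n\le a_nL_n\}$. By **T.1**, $\mathbb P(\eta_n>a_nL_n)\le\rho(n)^{-2}$. Hölder's inequality with exponents $4$ and $4/3$, together with (5) and (10), gives
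$$\sum_n\mathbb E\big(\sqrt{N_n}(\eta_n-\bar\eta_n)\big)^p\lesssim H^p.\tag{11}$$
Also $\sqrt{N_n}\bar\eta_n\lesssim g_n\lesssim\Gamma_\beta(a)$. Therefore $[\max_n\sqrt{N_n}\eta_n]_p\lesssim\Gamma_\beta(a)$, and by (b) it is enough to bound $\mathbb E\|Y\|_\infty$. By (8) and (11),
$$\mathbb E\|Y\|_\infty\lesssim H+\sum_l\mathbb E\|W_l\|_\infty+\mathbb E\sup_xQ(x),$$
where
$$W_l(x)=\sum_{n\in I_l}\zeta_n\bar\eta_n\psi_n(x'U_n),\qquad Q(x)=\sum_ng_n\mathbf 1\{\vartheta(x,U_n)\le r_n\}.$$

*Step 2: the clipped waves.* The summands of $W_l(x)$ are bounded by $CH2^{l\beta}M_l^{-1/8}$, and the variance of $W_l(x)$ is at most $C\sigma_l^2$. The Lipschitz constant of $W_l$ is at most $CH2^{l\beta}M_{l+1}^2$. Take a net of mesh $M_{l+1}^{-3}$ with $O(M_{l+1}^{3d})$ points. By (e),
$$\mathbb E\|W_l\|_\infty\lesssim2^{l/2}\sigma_l+H2^{l(1+\beta)}M_l^{-1/8}.$$
The sum over $l$ is $\lesssim G(a)+H$.

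*Step 3: the peaks.* Say that $m$ *meets* $n$ if $m<n$ and $\vartheta(U_m,U_n)\le2r_m$. Given $U_n$, these events are independent in $m$, and by (9) they have probabilities at most $Cm^{-3/2}$. Call $n$ *bad* if at least one of the following occurs:

- some $m\ge\rho(n)^4$ meets $n$;
- at least 32 degrees $m\ge n^{1/8}$ meet $n$.

The first event has probability $\lesssim\rho(n)^{-2}$. The second has probability at most
$$\Big(C\sum_{m\ge n^{1/8}}m^{-3/2}\Big)^{32}\lesssim n^{-2}\le\rho(n)^{-2}.$$
By (10), it follows that $\mathbb E\sum_{n\text{ bad}}g_n\lesssim H$.

Fix any $x$, and let $n_1<n_2<\cdots$ be the degrees that are not bad and satisfy $\vartheta(x,U_n)\le r_n$. By the triangle inequality, each of them meets all the later ones.

The 32 degrees $n_i,\dots,n_{i+31}$ meet $n_{i+32}$, so $n_i<n_{i+32}^{1/8}$. The degree $n_{i+32}$ meets $n_{i+33}$, so $n_{i+32}<\rho(n_{i+33})^4$. Consequently
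$$\#J(n_{i+33})>n_i^2=(\max J(n_i))^2.$$
The sets $J(n_i)$ thus split into at most 33 chains, and $\sum_ig_{n_i}\le66\,\Gamma_\beta(a)$. This holds for all $x$ simultaneously. Hence $\mathbb E\sup_xQ(x)\lesssim\Gamma_\beta(a)$, which proves the upper bound. $\square$

### A.4. Proof of Lemma 6 for $q=\infty$: the lower bound by $\Gamma_\beta$

*Step 1: one set.* Averaging over the signs gives $\mathbb E\|Y\|_\infty\ge\mathbb E\max_n\sqrt{N_n}\eta_n$. Given $J$, apply **T.2** with $u=\max(1,\log\#J)$. With probability at least $1-e^{-1/(eK)}$, some $n\in J$ has $\eta_n\ge a_nu^\beta/K$. Therefore
$$v(J)\lesssim\mathbb E\|Y\|_\infty\ \text{ for every }J,\qquad\text{and in particular}\quad H\lesssim\mathbb E\|Y\|_\infty.\tag{12}$$

*Step 2: thinning.* Consider a chain, and put $m_i=\max J_i$. Since $m_{i+1}\ge\#J_{i+1}>m_i^2$, we have $\#J_{i+L}>m_i^{2^L}$ for $L\ge1$, and $\#J_i\ge2^{2^{i-2}}$ for $i\ge2$.

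By (12) we may discard a bounded number of initial sets. We then split the rest into $L$ subsequences, with $2^L\ge4d$. So it suffices to treat chains satisfying
$$\#J_i\ge m_{i-1}^{4d},\qquad i=1,\dots,r,$$
where $m_0$ is a large constant chosen below. The sets $J_i'=\{n\in J_i:n>m_{i-1}^2\}$ are disjoint, and $\#J_i'\ge\#J_i/2$.

*Step 3: nested caps.* By the Mehler–Heine formula (Szegő, 1975, Theorem 8.1.1), $c_n(\cos(z/n))$ converges to a positive multiple of $z^{1-d/2}$ times the Bessel function of order $d/2-1$. This limit takes negative values. Hence there are $z_0>0$ and $\kappa\in(0,1/2]$ such that $c_n(\cos(z_0/n))\le-2\kappa$ for all large $n$.

Fix $y_0\in\mathbb S^d$. We construct points $y_i$, and denote by $D_i$ the geodesic cap with centre $y_i$ and radius $\kappa/m_i$. Put $u_i=\frac12\log\#J_i$. At stage $i$, call $n\in J_i'$ *eligible* if
$$\theta(U_n,y_{i-1})\le\frac{\kappa}{2m_{i-1}}\qquad\text{and}\qquad\eta_n\ge\frac{a_nu_i^\beta}K.$$
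If no degree is eligible, stop. Otherwise *select* the smallest eligible degree $n_i$. If $\zeta_{n_i}=1$, put $y_i=U_{n_i}$. If $\zeta_{n_i}=-1$, let $y_i$ be a point at distance $z_0/n_i$ from $U_{n_i}$, chosen by a fixed measurable rule.

Bernstein's inequality and $n_i\le m_i$ give
$$\zeta_{n_i}c_{n_i}(x'U_{n_i})\ge\kappa,\qquad x\in D_i.\tag{13}$$
If $m_0\ge2(z_0+1)/\kappa$, then $D_i\subset D_{i-1}$, because
$$\theta(y_i,y_{i-1})+\frac\kappa{m_i}\le\frac{\kappa}{2m_{i-1}}+\frac{z_0+1}{m_{i-1}^2}\le\frac{\kappa}{m_{i-1}}.$$

The earlier stages involve only degrees up to $m_{i-1}$. Given these stages, the elements of $J_i'$ are therefore eligible independently, each with probability at least
$$c\,m_{i-1}^{-d}e^{-u_i}\ge c\,(\#J_i)^{-3/4}.$$
So stage $i$ fails with probability at most $\exp(-c(\#J_i)^{1/4}/2)\le\exp(-c\,m_{i-1}/2)$, where $c$ does not depend on $m_0$. For $m_0$ large, all stages succeed with probability at least $1/2$.

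*Step 4: evaluation.* Let $x_*$ be the last centre constructed. The construction looks at $\zeta_n$ only after $n$ has been selected. Reversing $\zeta_n$ thus preserves the event that $n$ is not selected, and on that event it preserves $x_*$. It follows that
$$\mathbb E\big[\zeta_n\eta_n\varphi_n(x_*'U_n)\,\mathbf 1\{n\text{ is not selected}\}\big]=0.$$
By (13), the wave selected at stage $i$ contributes at least $\kappa h_{n_i}u_i^\beta/K\gtrsim v(J_i)$ at $x_*$. Hence
$$\mathbb E\|Y\|_\infty\ge\mathbb EY(x_*)\gtrsim\sum_iv(J_i).$$
Taking the supremum over chains gives $\Gamma_\beta(a)\lesssim\mathbb E\|Y\|_\infty$. $\square$

### A.5. Proof of Lemma 6 for $q=\infty$: the lower bound by $G$

Let $\mathcal L=\{l:\sigma_l>2^{-l}H\}$. The blocks outside $\mathcal L$ contribute $O(H)$ to $G(a)$, which is covered by (12).

For a small constant $\delta>0$, put $t_n=\delta2^{l/2}a_n/\sigma_l$ if $n\in I_l$ with $l\in\mathcal L$, and $t_n=0$ otherwise. By (8),
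$$t_n|\psi_n|\le\delta C_02^{3l/2}M_l^{-1/8}\le1$$
when $\delta$ is small. So the Riesz product
$$\Lambda(x)=\prod_n\big(1+t_n\zeta_n\psi_n(x'U_n)\big)$$
is nonnegative.

The numbers $\mathbb E[\varphi_n\psi_n(x'U_n)]$ are positive, and they tend to 1 by (9). They are therefore bounded below. Independence and (5) give
$$\mathbb E\int Y\Lambda\,d\mu=\sum_nt_n\,\mathbb E\eta_n\,\mathbb E[\varphi_n\psi_n(x'U_n)]\gtrsim\delta\sum_{l\in\mathcal L}2^{l/2}\sigma_l.\tag{14}$$

Next let $k_n(x,y)=\mathbb E[\psi_n(x'U_n)\psi_n(y'U_n)]$. By (1), (9) and the Cauchy–Schwarz inequality,
$$|k_n(x,y)|\le|c_n(x'y)|+Cn^{-3/8}.$$
Write $\vartheta=\vartheta(x,y)$. Since $\sum_{n\in I_l}t_n^2\le\delta^22^l$, inequality (2) yields
$$\sum_nt_n^2|k_n(x,y)|\lesssim\delta^2\sum_l2^l\Big(\min\{1,(M_l\vartheta)^{-\lambda}\}+M_l^{-3/8}\Big)\lesssim\delta^2\log\frac\pi\vartheta.$$
For the last bound, note that the blocks with $M_l\le\vartheta^{-2}$ satisfy $\sum2^l\lesssim\log(\pi/\vartheta)$. The other blocks satisfy $(M_l\vartheta)^{-\lambda}\le M_l^{-\lambda/2}$.

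Thus, for $\delta$ small,
$$\mathbb E[\Lambda(x)\Lambda(y)]=\prod_n\big(1+t_n^2k_n(x,y)\big)\le\pi/\vartheta.$$
This is integrable because $d\ge2$, so $\mathbb E(\int\Lambda\,d\mu)^2\lesssim1$. The left side of (14) is at most $\mathbb E[\|Y\|_\infty\int\Lambda\,d\mu]\lesssim\|Y\|_{2,\infty}$. We conclude that $G(a)\lesssim\|Y\|_{2,\infty}$, and the proof of Lemma 6 is complete. $\square$

### A.6. Proof of Theorem 1

Each $F_q$ is monotone in $a$, and $F_q(a\mathbf 1_{n\le R})\uparrow F_q(a)$.

*The finite case.* Suppose $F_q(a)<\infty$. That $F_q(a^R)\to0$ needs proof only for the term $\Gamma_\beta$. First, $h_n\to0$. Otherwise infinitely many heights would exceed some $c>0$, and their degrees would form arbitrarily long chains with all $v(J_i)\gtrsim c$.

Given $\delta>0$, choose a chain of value greater than $\Gamma_\beta(a)-\delta$, and let $m$ be its largest degree. Let $R\ge m$, and consider any chain contained in $(R,\infty)$. If its first set has more than $m^2$ elements, it can be appended to the chosen chain. Otherwise it can be appended after deleting its first set. Hence
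$$\Gamma_\beta(a^R)\le\delta+\log^\beta(1+m^2)\sup_{n>R}h_n,$$
and so $\Gamma_\beta(a^R)\to0$.

By Lemma 6, $(Z^R)$ is Cauchy in $L^p(\Omega,L^q)$ for every $p$. For $q=\infty$ we work in the space of continuous functions. A series of independent terms that converges in probability converges almost surely (Ledoux and Talagrand, 1991, Theorem 6.1). This proves assertion 2. Applying Lemma 6 to $Z^{R'}-Z^R$ and letting $R'\to\infty$ gives (6).

*The infinite case.* Suppose $F_q(a)=\infty$. Let $\tilde Z$ be an independent copy of $Z$, and put $\Delta=Z-\tilde Z$, with partial sums $\Delta^R$. The waves are centred, so $\|\Delta^R\|_{p,q}\asymp\|Z^R\|_{p,q}$ for $p=1,2$. Lemma 6 and the Paley–Zygmund inequality give
$$\mathbb P\big(\|\Delta^R\|_q\ge cF_q(a\mathbf 1_{n\le R})\big)\ge c.$$
Now $\Delta^R$ is the average of $\Delta$ and $2\Delta^R-\Delta$, which have the same law by symmetry. Letting $R\to\infty$, we obtain $\mathbb P(\|\Delta\|_q=\infty)\ge c/2$. By the zero–one law this probability equals 1.

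For any fixed $f\in L^2$, it follows that
$$\mathbb P(Z-f\in L^q)^2\le\mathbb P(\Delta\in L^q)=0.$$
Taking $f=0$, or conditioning on the other copies, proves assertion 3.

Finally, the amplitudes $w_n\mathbf 1_{n>R}$ satisfy **T.1–T.2** with $a^R$ in place of $a$. Applying the two cases to them gives assertion 1 in full. $\square$

### A.7. Proof of Theorem 4

*Moments.* By monotonicity of $F_q$, it suffices to evaluate $F_q(a^R)$ for $a_n=n^{-(1+\varepsilon)/2}$. The $\ell^2$ term has order $R^{-\varepsilon/2}$. For $2<q\le q_c$, (3) shows that the second term is of smaller order. For $q_c<q<\infty$,
$$a_n^q\nu_{n,q}^q\asymp n^{-1+q(t-\varepsilon/2)},\qquad t=\frac{d-2}2-\frac{d-1}q.$$
The second term is thus infinite if $t\ge\varepsilon/2$, and of order $R^{t-\varepsilon/2}$ otherwise.

For $q=\infty$ we have $h_n\asymp n^{-s}$, with $s=\varepsilon/2-s_\infty$. If $s\le0$, then $h_n$ does not tend to zero and $\Gamma_\beta(a)=\infty$. Let $s>0$. A chain in $(R,\infty)$ has maxima $m_i\ge R^{2^{i-1}}$, so its value is
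$$\lesssim\sum_im_i^{-s}\log^\beta m_i\lesssim R^{-s}\log^\beta R.$$
The single set $\{R+1,\dots,2R\}$ attains this order. Also $G(a^R)\asymp R^{-\varepsilon/2}\sqrt{\log R}$, because the first block meeting $(R,\infty)$ has $2^l\asymp\log R$ and the later terms decay doubly exponentially.

Theorem 1 now gives the moment estimates and assertion 3.

*Almost sure upper bound.* We may assume $q\ge2$. Let $R=2^j$ with $j\ge2$, and let $S=Z^{2R}-Z^R$. Sums and maxima below run over $R<n\le2R$. We claim that
$$\|S\|_{j,q}\le Ce_q(R),\qquad\text{with }C\text{ independent of }j.\tag{15}$$
We shall use that the $L^j$ norm of a maximum of $R$ variables is at most $R^{1/j}=2$ times the largest of their $L^j$ norms.

Let $q<\infty$, and apply (c) with $p=j$. The first term is $\lesssim e_q(R)$ by the moment estimate.

For the second term, consider the operator with kernel $c_n(x'y)$. It has norm at most 1 from $L^1$ to $L^\infty$, and norm $N_n^{-1}$ on $L^2$. By the Riesz–Thorin theorem, its norm from $L^{q/(q-1)}$ to $L^q$ is at most $N_n^{-2/q}$. With (1), this gives
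$$\sigma_*^2\lesssim\sum_na_n^2N_n^{-2/q}\lesssim R^{-\varepsilon-2/q}.$$

For the third term, (3) and (5) give
$$[X^*]_j\lesssim j^\beta\max_na_n\nu_{n,q}\lesssim j^{\beta+1}R^{-1/q}e_q(R).$$
The factor $R^{-1/q}$ absorbs all powers of $j$, and (15) follows.

Let $q=\infty$, and let $Y$ be the scalar sum associated with $S$ in (7). By Bernstein's inequality, $|Y|\ge\|Y\|_\infty/2$ on a cap of radius $1/(4R)$. Since $R^{d/j}=2^d$, it follows that $\|Y\|_\infty\lesssim\|Y\|_j$ uniformly in $j$. Hence $\|S\|_{j,\infty}\lesssim[Y(x)]_j$ for any fixed $x$.

Put $\eta^*=\max_n\sqrt{N_n}\eta_n$, so that $[\eta^*]_j\lesssim j^\beta R^{-s}$. Let $T$ be the number of degrees with $\vartheta(x,U_n)\le r_n$. By (8),
$$|Y(x)|\le\Big|\sum_n\zeta_n\eta_n\psi_n(x'U_n)\Big|+\eta^*T.$$
By (c) and (8), the first term has $L^j$ norm
$$\lesssim\sqrt j\,R^{-\varepsilon/2}+jR^{-1/8}[\eta^*]_j.$$
Take $b=\frac12\log R$. By (9), $\mathbb Ee^{bT}\le\exp(CR^{-1/2}e^b)\lesssim1$. The inequality $T^j\le(j/b)^je^{bT}$ then gives $[T]_j\lesssim1$. As $T$ and $\eta^*$ are independent,
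$$[Y(x)]_j\lesssim\sqrt j\,R^{-\varepsilon/2}+j^\beta R^{-s}\lesssim e_\infty(R).$$
This proves (15).

By (15) and Doob's inequality,
$$\mathbb P\Big(\max_{R<m\le2R}\|Z^m-Z^R\|_q>2Ce_q(R)\Big)\le2^{-j}.$$
The Borel–Cantelli lemma and the bound $\sum_{i\ge j}e_q(2^i)\lesssim e_q(2^j)$ finish the proof of assertion 1.

*Almost sure sharpness.* Under the assumptions of assertion 2, the Paley–Zygmund inequality gives $\mathbb P(\|Z-Z^R\|_q\ge ce_q(R))\ge c$ for all $R\ge2$. The upper limit in the statement is therefore at least $c$ with positive probability. It is tail measurable, hence almost surely constant, and it is finite by assertion 1. $\square$

### A.8. Proof of Proposition 5

We may assume that $(h_n)$ is nonincreasing. Since $M_{l+1}=2M_l^2$, any finitely many of the sets $\{1,\dots,M_l\}$ form a chain. Their values are of order $2^{l\beta}h_{M_l}$, which gives the lower bound.

Conversely, $\max J\in I_l$ implies $v(J)\lesssim2^{l\beta}h_{M_l}$, and each block contains at most two of the maxima of a chain. This gives the upper bound.

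Finally, $\sum_{n\in I_l}(\log n)^{\beta-1}/n\asymp2^{l\beta}$ for $l\ge1$, so the two series in the statement converge together. Theorem 1 and Remark 3 complete the proof. $\square$

## References

ALEGRÍA, A., BISSIRI, P. G., CLEANTHOUS, G., PORCU, E. and WHITE, P. (2021). Multivariate isotropic random fields on spheres: Nonparametric Bayesian modeling and $L^p$ fast approximations. *Electron. J. Stat.* **15** 2360–2392.

ALEGRÍA, A., CLEANTHOUS, G. and GEORGIADIS, A. G. (2026). Karhunen–Loève expansion and regularity of isotropic random fields on the product of spheres. arXiv:2612.27402.

ALEGRÍA, A., EMERY, X. and LANTUÉJOUL, C. (2020). The turning arcs: a computationally efficient algorithm to simulate isotropic vector-valued Gaussian random fields on the $d$-sphere. *Stat. Comput.* **30** 1403–1418.

AYACHE, A. and TZVETKOV, N. (2008). $L^p$ properties for Gaussian random series. *Trans. Amer. Math. Soc.* **360** 4425–4439.

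CLEANTHOUS, G., GEORGIADIS, A. G., LANG, A. and PORCU, E. (2020). Regularity, continuity and approximation of isotropic Gaussian random fields on compact two-point homogeneous spaces. *Stochastic Process. Appl.* **130** 4873–4891.

DAI, F. and XU, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer.

ESSER, C., JAFFARD, S. and VEDEL, B. (2023). Regularity properties of random wavelet series. arXiv:2304.00811.

GINÉ, E., LATAŁA, R. and ZINN, J. (2000). Exponential and moment inequalities for $U$-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser.

GRECO, G. and MARINUCCI, D. (2026). Sparsity for isotropic spherical random fields. arXiv:2601.21535.

IMEKRAZ, R. (2022). A necessary and sufficient condition for probabilistic continuity on a boundaryless compact Riemannian manifold. *J. Éc. polytech. Math.* **9**.

KAHANE, J.-P. (1985). *Some Random Series of Functions*, 2nd ed. Cambridge University Press.

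LANG, A. and SCHWAB, C. (2015). Isotropic Gaussian random fields on the sphere: Regularity, fast simulation and stochastic partial differential equations. *Ann. Appl. Probab.* **25** 3047–3094.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer.

MA, C. (2016). Stochastic representations of isotropic vector random fields on spheres. *Stoch. Anal. Appl.* **34** 389–403.

MARCUS, M. B. and PISIER, G. (1981). *Random Fourier Series with Applications to Harmonic Analysis.* Princeton University Press.

ROSENTHAL, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* **8** 273–303.

SAES, G. and SEURET, S. (2020). Multifractal analysis of sums of random pulses. arXiv:2011.10314.

SALEM, R. and ZYGMUND, A. (1954). Some properties of trigonometric series whose terms have random signs. *Acta Math.* **91** 245–301.

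SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
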